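# The Bouncy Particle Sampler with Correlated Gaussian Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bouncy Particle Sampler (BPS) is known to preserve its target under zero-mean gradient noise that is independent between evaluations. We extend this result to noise that also contains a continuous Gaussian field with arbitrary, known correlations in space and time. A memory term added to the noisy gradient keeps the target exactly invariant, and it vanishes in the independent case. Conversely, a linear memory term can be exact for all targets only if the field has Gaussian marginals. For time-stationary Gaussian noise and a positive refreshment rate, the corrected sampler is ergodic if and only if the noisy gradients identify the target. For smooth log-concave targets and noise with finitely many Ornstein–Uhlenbeck modes, we also bound the error of time averages, with an optimal term for the correlations.

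## 1. Introduction

In many sampling problems the gradient of the log-density is available only with an error, for instance because it is computed from part of a large dataset. Samplers based on discretized diffusions turn this error into a bias (Welling & Teh, 2011; Chen et al., 2014). Piecewise deterministic samplers can avoid it. In particular, Theorem 1 of Pakman, Gilboa, Carlson and Paninski (2017) states that zero-mean gradient noise does not change the invariant distribution of the BPS.

That theorem requires the noise to be independent at any two points, however close. The later exactness results that we know of keep this requirement. It fails when the error drifts slowly, when it varies continuously with the position, or when the same random numbers are used for a stretch of time. The velocity then carries information about the future noise, and the position and velocity no longer form a Markov process.

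Our main contribution is an extension of the theorem to correlated noise. On top of independent noise of any law, we allow a continuous centered Gaussian field with any known covariance. The target stays exactly invariant if the sampler adds to each noisy gradient the integral of this covariance along its past trajectory. The sampler never observes the noise separately from the gradient, and has no control over it.

Three further results describe the reach of this extension:

- Neither the correction nor the Gaussian assumption can simply be dropped.
- For time-stationary Gaussian noise and positive refreshment, time averages are consistent exactly when the noise cannot hide a change of potential. If it can, no algorithm is consistent for all targets.
- For smooth log-concave targets and finitely many Ornstein–Uhlenbeck noise modes, the correlations cost one additive term, set by the long-run variance of the noise.

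Section 2 recalls the independent case. Section 3 presents the invariance theorem and a converse, Section 4 treats convergence, and Section 5 gives the error bound. Sections 6 and 7 contain related works and examples. All proofs are in the Supplementary Material.

## 2. The Bouncy Particle Sampler

Let $p(w)\propto e^{-U(w)}$ be a probability density on $\mathbb R^D$, with $U\in C^1$. Let $\pi$ be the product of $p$ and the uniform distribution of a velocity $v\in S^{D-1}$. We write $p(f)$ and $\pi(f)$ for expectations, and $\Pi$ for the average over $v$ alone.

In the BPS (Peters & de With, 2012; Bouchard-Côté et al., 2018) the particle moves as $\dot w=v$. At rate $\lambda\ge0$ the velocity is refreshed from the uniform distribution. At rate $[v\cdot\xi]_+$ it bounces to
$$
R_\xi v=v-2\frac{(v\cdot\xi)\,\xi}{|\xi|^2},
$$
where $\xi=\nabla U(w)$.

Pakman et al. (2017) take instead $\xi=\nabla U(w)+\eta$, with $\eta$ drawn afresh at each evaluation from a zero-mean law $q_w$. This means that bounces with noise value $\eta$ occur with intensity $[v\cdot\xi]_+\,q_w(d\eta)$. Their theorem says that $\pi$ remains invariant. Throughout, $q_w$ is such a measurable family of laws, with $\int|\eta|\,q_w(d\eta)$ locally bounded in $w$.

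## 3. Resilience to Correlated Noise

### 3.1 A Memory Term

Suppose that an evaluation at time $t$ and position $w$ returns
$$
\nabla\tilde U(t,w)=\nabla U(w)+n(t,w)+\eta .
$$
Here $\eta$ is as above, and $n$ is a zero-mean random field on $\mathbb R\times\mathbb R^D$ with continuous paths, drawn once for the whole run. Its covariance is
$$
C(t,w;s,w')=E\big[n(t,w)\,n(s,w')^T\big].
$$
Given a continuous matrix-valued kernel $K$, consider the following sampler.

> **Algorithm 1: BPS with memory kernel $K$**
>
> 1. Draw $(w_0,v_0)$ independently of $n$.
> 2. Move as $\dot w_t=v_t$, and refresh the velocity at rate $\lambda$.
> 3. With intensity $[v_t\cdot\xi_t]_+\,q_{w_t}(d\eta)$, replace $v_t$ by $R_{\xi_t}v_t$, where
> $$\xi_t=\nabla\tilde U(t,w_t)+\int_0^tK(t,w_t;s,w_s)\,v_s\,ds .\tag{1}$$

Since $|w_t-w_0|\le t$, the total event rate is bounded on finite time intervals once $n$ and $w_0$ are given. The process therefore does not explode.

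**Theorem 1:** *Let $n$ be a centered Gaussian field with continuous paths, and take $K=C$. If $(w_0,v_0)\sim\pi$, then $(w_t,v_t)\sim\pi$ for all $t\ge0$. Moreover, the shifted field*
$$
h_t=n+\int_0^tC(\,\cdot\,;s,w_s)\,v_s\,ds \tag{2}
$$
*has the law of $n$ and is independent of $(w_t,v_t)$.*

The proof is in Supp. Material A. The case $n=0$ is Theorem 1 of Pakman et al. (2017). The field need not be stationary, Markov, differentiable or a gradient, and its correlations need not decay.

The second statement explains the first. Equation (1) reads $\xi_t=\nabla U(w_t)+h_t(t,w_t)+\eta$. The raw noise $n$ becomes correlated with the particle, but the noise $h_t$ that enters the bounces does not.

### 3.2 The Role of the Assumptions

The next result allows non-Gaussian fields and arbitrary kernels.

**Theorem 2:** *Let $n$ be a continuous zero-mean field with $E\sup_B|n|^2<\infty$ for every compact set $B$, and let $\eta=0$. Fix $\lambda\ge0$ and a continuous kernel $K$. Suppose that for each potential $U(w)=|w-y|^2/2$, $y\in\mathbb R^D$, Algorithm 1 started from $\pi$ has law $\pi$ at all times. Then*
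$$
n(0,w)\sim\mathcal N\big(0,\,K(0,w;0,w)\big)\qquad\text{for every }w .
$$

See Supp. Material B. The same conclusion holds at any other starting time for which the hypothesis holds.

With $K=0$, the theorem shows that the uncorrected BPS loses the invariance property of Theorem 1, for some Gaussian target, whenever $n(0,\cdot)$ is not identically zero. It also shows that no kernel restores this property if a marginal $n(0,w)$ is non-Gaussian.

## 4. Convergence and Identifiability

Invariance does not guarantee that a single run explores the target. For example, an unknown constant error in the gradient cannot be told apart from a linear change of $U$. We now show that such ambiguities are the only obstacle.

Let $H$ be the Cameron–Martin space of the Gaussian field $n$, that is, the reproducing kernel Hilbert space of $C$. A deterministic field $k$ belongs to $H$ exactly when $n$ and $n+k$ have equivalent laws. Otherwise the two laws are mutually singular. We say that *the target is identifiable* if
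$$
H\text{ contains no nonzero field of the form }k(t,w)=\nabla\phi(w),\quad\phi\in C^1. \tag{I}
$$

**Theorem 3:** *Let $n$ be a centered Gaussian field with continuous paths, stationary in time. Take $K=C$ and $\lambda>0$.*

*(a) Suppose that (I) holds and that the law of $(w_0,v_0)$ is absolutely continuous with respect to $\pi$. Then, for every $f\in L^1(\pi)$,*
$$
\frac1T\int_0^Tf(w_t,v_t)\,dt\longrightarrow\pi(f)\quad\text{almost surely.}
$$
*For bounded measurable $f$ we also have $Ef(w_t,v_t)\to\pi(f)$.*

*(b) Suppose that $0\neq\nabla\phi\in H$, and let $f=\tanh\phi$. Then the time average of $f(w_t)$ does not converge in probability to $p(f)$, even from the initial law $\pi$. If $e^{-U-\phi}$ is integrable, no estimator of the mean of $f$ based on the noisy gradients is consistent for both $U$ and $U+\phi$.*

The proof is in Supp. Material C. It rests on the fact that carrying the particle around a closed loop in space-time shifts the field (2) by an element of $H$. These shifts span a dense subspace exactly when (I) holds. No tail or convexity condition on $U$ is needed.

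## 5. The Cost of Correlation

Consider now noise of the form
$$
n(t,w)=\sum_{j=1}^{M}B_j(w)\,y_j(t). \tag{3}
$$
The $B_j$ are continuous vector fields. The $y_j$ are independent stationary Ornstein–Uhlenbeck processes with covariances $e^{-|t-s|/\tau_j}$.

Here the past trajectory need not be stored. The memory term equals $\sum_jB_j(w_t)u_j(t)$, where
$$
\dot u_j=B_j(w_t)\cdot v_t-u_j/\tau_j,\qquad u_j(0)=0. \tag{4}
$$
Let $\sigma^2$ and $\sigma_\infty^2$ bound the instantaneous and long-run covariances, uniformly in $w$:
$$
\sum_jB_jB_j^T+\operatorname{Cov}(\eta)\preceq\sigma^2I,\qquad
\int_{\mathbb R}C(t,w;0,w)\,dt=2\sum_j\tau_jB_jB_j^T\preceq\sigma_\infty^2I .
$$

**Theorem 4:** *Let $U$ be smooth and convex, and let $m>0$ satisfy $m\operatorname{Var}_p(\psi)\le p(|\nabla\psi|^2)$ for all $\psi\in C_c^\infty$. Run Algorithm 1 from $\pi$ with the noise (3), $K=C$ and $\lambda>0$. Then, for all $f\in L^2(p)$ and $T>0$,*
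$$
\left\|\frac1T\int_0^Tf(w_t)\,dt-p(f)\right\|_{L^2}
\le\sqrt{\frac{\operatorname{Var}_p(f)}{T}}\left(\frac{\sigma_\infty}{\sqrt m}+c\sqrt{t_0}\right),
\qquad
t_0=\frac{D+\sigma^2/m}{\lambda}+\frac{\lambda D}{m},
$$
*where $c$ is a universal constant.*

See Supp. Material D. The number of modes and their correlation times enter only through $\sigma$ and $\sigma_\infty$. For $\sigma=0$, the time $t_0$ has the order of the exact-gradient bound of Lu & Wang (2022), rescaled to unit speed.

The first term cannot be improved, even in its constant. Take $D=1$, $U=m(w-\theta)^2/2$, $f(w)=w$ and $n=\sigma y_1(t)$. The initial point and the entire noisy gradient field on $[0,T]$ carry Fisher information $m+m^2(T+2\tau_1)/\sigma_\infty^2$ about $\theta$. By the Cramér–Rao inequality, any unbiased estimator of $p(f)=\theta$ has variance at least $(1-o(1))\operatorname{Var}_p(f)\,\sigma_\infty^2/(mT)$ as $T\to\infty$.

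## 6. Related Works

**Independent Noise:** The closest result is Theorem 1 of Pakman et al. (2017). Exactness under freshly drawn gradient estimates is also established by Bouchard-Côté et al. (2018), Fearnhead et al. (2018), Vanetti et al. (2017) and, for the Zig-Zag process, Bierkens et al. (2019). The high-accuracy samplers of Chen et al. (2026a) likewise assume independent queries. Explicit BPS rates are known for exact or factorized gradients (Andrieu et al., 2021; Lu & Wang, 2022; Lu & Luo, 2026).

**Dependent Noise:** Langevin algorithms have been analyzed with dependent data streams, with an error that depends on the step size (Barkhagen et al., 2021). We are not aware of an earlier exactness result for the BPS under externally given correlated noise.

**Compensating Gaussian Noise:** The form of our correction comes from statistical physics. In the generalized Langevin equation, colored noise is balanced by a friction kernel proportional to its covariance (Kubo, 1966; Zwanzig, 1973). Ceriotti et al. (2009) use this relation for sampling. The penalty method of Ceperley & Dewing (1999) corrects a Metropolis step for independent Gaussian errors of known variance. A Gaussian field shifted by a particle's history also appears as a stationary environment for self-repelling polymers (Tarrès et al., 2012). Our contribution is to establish such a balance for bounces, for any continuous Gaussian space-time field, and to determine when it yields convergence.

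## 7. Examples

### 7.1 Long Memory and Periodic Noise

In the setting of Theorem 3, suppose that $T^{-1}\int_0^Tn(t,w)\,dt\to0$ in $L^2$ for each $w$. For a time-independent $k\in H$ and $a\in\mathbb R^D$, the reproducing property gives
$$
|a\cdot k(w)|\le\|k\|_H\left\|\frac1T\int_0^Ta\cdot n(t,w)\,dt\right\|_{L^2}\longrightarrow0 .
$$
Hence (I) holds. This covers every covariance that tends to zero in time, however slowly. It also covers periodic noise with zero mean over a period.

### 7.2 Frozen Noise

Convergence is possible even if the noise never changes. Let $D\ge2$, and let $n(w)$ be a continuous, divergence-free, spatially stationary centered Gaussian field whose covariance vanishes at infinity.

Every element of $H$ is then bounded and divergence-free. If $\nabla\phi\in H$, then $\phi$ is harmonic with bounded gradient, so $\nabla\phi$ is constant. The argument of Section 7.1, with spatial averages, shows that this constant is zero. The corrected sampler therefore converges to the exact target while querying one fixed, erroneous vector field.

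### 7.3 Noise Held for a Fixed Time

If the field is redrawn independently at fixed times, Theorem 1 applies on each interval, with the memory reset at its start.

Suppose the error on one interval is a constant $n\sim\mathcal N(0,\sigma^2I)$, and $\eta=0$. Then (1) is the gradient of
$$
U(w)+\frac{\sigma^2}{2}|w-y|^2,\qquad y=w_0-n/\sigma^2 .
$$
Since $y\sim\mathcal N(w_0,\sigma^{-2}I)$, this special case recovers the Gaussian augmentation behind the proximal sampler (Lee et al., 2021; see also Chen et al., 2026b).

## 8. Conclusions

The BPS can remain exact without independent noise. For continuous Gaussian fields of known covariance, one memory term restores invariance. With time-stationary noise and refreshments, it also gives convergence whenever the target is identifiable.

Like the theorem they extend, our results concern the continuous-time process. They do not cover errors from approximate thinning, from an estimated covariance, or from treating a reused finite mini-batch as Gaussian.

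---

# Supplementary Material

## A. Proof of Invariance

### A.1 Gaussian Preliminaries

Let $\mathcal G$ be the law of $n$ on the space of continuous fields, and write $x=(t,w)$. For $a\in\mathbb R^D$, the map $x\mapsto C(\cdot\,;x)a$ is continuous into $H$, and $\langle k,C(\cdot\,;x)a\rangle_H=a\cdot k(x)$. We use three standard facts (Bogachev, 1998, Chapter 2).

**(G1)** Each $k\in H$ has a measurable linear functional $\hat k$, with law $\mathcal N(0,\|k\|_H^2)$ under $\mathcal G$. For $\mathcal G$-almost every $h$, it satisfies $\hat k(h+k')=\hat k(h)+\langle k,k'\rangle_H$ for all $k'\in H$. The law of $n+k$ has density $\exp(\hat k-\|k\|_H^2/2)$ with respect to $\mathcal G$.

**(G2)** For bounded measurable $G$, the map $k\mapsto G(\cdot+k)$ is continuous from $H$ to $L^1(\mathcal G)$.

**(G3)** If $G(\cdot+k)=G$ almost surely for each $k\in H$, then $G$ is almost surely constant.

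### A.2 Flights and Jumps

The triple $Z_t=(w_t,v_t,h_t)$ is a time-inhomogeneous Markov process with initial law $\mu=\pi\otimes\mathcal G$. We must show that $Z_T\sim\mu$.

For $z=(w,v,h)$, put
$$
b_t(z)=\nabla U(w)+h(t,w),\qquad
\Lambda_t^\pm(z)=\lambda+E_\eta\big[\pm v\cdot(b_t(z)+\eta)\big]_+ .
$$
The total event rate is $\Lambda^+_t$. Since $\eta$ has zero mean,
$$
\Lambda_t^+-\Lambda_t^-=v\cdot b_t. \tag{A.1}
$$

Between events the process follows the invertible flow
$$
\Phi_{s,t}(w,v,h)=\big(w+(t-s)v,\;v,\;h+k\big),\qquad
k=\int_s^tC(\cdot\,;x_r)v\,dr,
$$
where $x_r=(r,w+(r-s)v)$. The shift $k$ does not depend on $h$. Moreover,
$$
\hat k(h)=\int_s^tv\cdot h(x_r)\,dr,\qquad
\tfrac12\|k\|_H^2=\int_s^t\!\int_s^rv^TC(x_r;x_u)v\,du\,dr .
$$

Apply (G1) for each fixed $(w,v)$. At the point $z'=(w',v,h+k)=\Phi_{s,t}z$, the image of $\mu$ under $\Phi_{s,t}$ has the following density with respect to $\mu$:
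$$
\begin{aligned}
\frac{p(w)}{p(w')}\,e^{\hat k(h+k)-\|k\|_H^2/2}
&=e^{U(w')-U(w)+\hat k(h)+\|k\|_H^2/2}\\
&=\exp\int_s^tv\cdot b_r(\Phi_{s,r}z)\,dr .
\end{aligned} \tag{A.2}
$$
In the last step, the memory accumulated during the flight supplies exactly the term $\|k\|_H^2/2$.

Define the forward and backward flight kernels
$$
\begin{aligned}
A^+_{s,t}(z,dz')&=e^{-\int_s^t\Lambda_r^+(\Phi_{s,r}z)\,dr}\,\delta_{\Phi_{s,t}z}(dz'),\\
A^-_{s,t}(z',dz)&=e^{-\int_s^t\Lambda_r^-(\Phi_{t,r}z')\,dr}\,\delta_{\Phi_{t,s}z'}(dz).
\end{aligned}
$$
Equations (A.1) and (A.2) give
$$
\mu(dz)\,A^+_{s,t}(z,dz')=\mu(dz')\,A^-_{s,t}(z',dz). \tag{A.3}
$$

With $\xi=b_t(z)+\eta$, define the jump kernels
$$
J_t^\pm f(z)=\lambda\,\Pi f(z)+E_\eta\big\{[\pm v\cdot\xi]_+\,f(w,R_\xi v,h)\big\}.
$$
Their total masses are $\Lambda_t^\pm$. For fixed $(w,h,\eta)$, the reflection $R_\xi$ is an involution that preserves the uniform law and changes the sign of $v\cdot\xi$. Hence
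$$
\mu(dz)\,J_t^+(z,dz')=\mu(dz')\,J_t^-(z',dz), \tag{A.4}
$$
and this holds separately for refreshments and for bounces.

### A.3 Time Reversal

The kernels $A^-$ and $J^-$ define a process that runs from time $T$ down to time $0$. In terms of the time $T-t$ and the velocity $-v$, it is Algorithm 1 for the time-reversed field and covariance. In particular, it does not explode.

The paths of $Z$ with exactly $j$ events, at times $t_1<\dots<t_j$, have measure
$$
\mu\,A^+_{0,t_1}J^+_{t_1}A^+_{t_1,t_2}\cdots J^+_{t_j}A^+_{t_j,T}\;dt_1\cdots dt_j .
$$
Apply (A.3) and (A.4) to the factors in turn. The result is the measure of the same paths under the backward process started from $\mu$ at time $T$.

Neither process explodes, so summing over $j$ shows that the two have the same law, including the times and types of the events. In particular $Z_T\sim\mu$, which proves Theorem 1. ∎

## B. Proof of the Converse

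We expand the invariance condition at small times and obtain Stein's identity for $n(0,w)$.

### B.1 Small-Time Expansion

Fix $a\in\mathbb R^D$ and $\chi\in C_c^\infty(\mathbb R^D)$. Define
$$
F(\xi,v)=[v\cdot\xi]_+\;a\cdot(R_\xi v-v)=-2\,[v\cdot\xi]_+^2\,\frac{a\cdot\xi}{|\xi|^2},
\qquad
\Psi(\xi)=\frac{\xi\xi^T}{|\xi|},
$$
both extended by zero at $\xi=0$. They are Lipschitz in $\xi$, and $C^1$ for $\xi\ne0$. Rotational symmetry gives
$$
\Pi F=-\frac{a\cdot\xi}{D},\qquad \Pi(vF)=-c_D\,\Psi(\xi)a,\qquad c_D>0. \tag{B.1}
$$

Let $b(t,w)=\nabla U(w)+n(t,w)$, let $\kappa_t$ be the memory term in (1), and set $G_t(w,v)=\chi(w)F(b(t,w),v)$.

Apply Dynkin's formula to $f=\chi(w)\,a\cdot v$. Since $(w_t,v_t)\sim\pi$ at all times, for almost every $t$ we have
$$
\begin{aligned}
E\big[\chi(w_t)F(b(t,w_t)+\kappa_t,v_t)\big]
&=-\pi(v\cdot\nabla_wf)\\
&=-\tfrac1D\,p(\chi\,a\cdot\nabla U)=E\,\pi(G_t).
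\end{aligned} \tag{B.2}
$$
The last equality uses (B.1) and $En=0$.

We now let $t\to0$. Paths that end in the support of $\chi$ by time $1$ stay in a fixed compact subset of space-time. Let $N$ be the supremum of $1+|n|$ there, and condition on $n$. Write $b_0=b(0,w)$.

- Paths with no event start at $w_t-tv_t$. Expanding $p(w-tv)$ and the survival probability, their contribution to the conditional mean of $G_t(w_t,v_t)$ is
$$\pi(G_t)+t\,\pi\big((v\cdot\nabla U-[v\cdot b_0]_+-\lambda)G_0\big)+o(t).$$
- Paths with one event contribute $t\,\pi\big(([-v\cdot b_0]_++\lambda)G_0\big)+o(t)$, by the change of variables $v\mapsto R_{b_0}v$.
- The remaining paths contribute $O(t^2)$.

These expansions use only the continuity of $n$. Adding them gives
$$
E[G_t(w_t,v_t)\mid n]-\pi(G_t)=-t\,\pi\big((v\cdot n(0,w))\,G_0\big)+o(t). \tag{B.3}
$$
Both $G_t$ and the event rate are $O(N)$, so the left side is $O(tN^2)$ with a deterministic constant. We may therefore take expectations in (B.3).

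By Fubini's theorem, for almost every $y$ we have $b(0,w_0)=w_0-y+n(0,w_0)\neq0$ almost surely. Fix such a $y$, and write $K_0(w)=K(0,w;0,w)$. Almost surely $\kappa_t/t\to K_0(w_0)v_0$. Since $F$ is Lipschitz, dominated convergence gives
$$
\begin{aligned}
&E\big[\chi(w_t)F(b(t,w_t)+\kappa_t,v_t)-G_t(w_t,v_t)\big]\\
&\qquad=t\,E\,\pi\big(\chi\,(K_0v)\cdot\nabla_\xi F(b_0,v)\big)+o(t).
\end{aligned} \tag{B.4}
$$

By (B.2), the expected coefficients of $t$ in (B.3) and (B.4) sum to zero. We average over $v$ with (B.1), and use that $\chi$ is arbitrary. For almost every $w$ and almost every $g=w-y$, the variable $\zeta=n(0,w)$ then satisfies
$$
E\Big[\sum_{i,j}(K_0)_{ij}\,\partial_i(\Psi a)_j(g+\zeta)-\zeta\cdot\Psi(g+\zeta)a\Big]=0
\qquad\text{for all }a. \tag{B.5}
$$

### B.2 Deconvolution

Fix such a $w$. Take $a=a(g)$ in (B.5), with $a(\cdot)$ a Schwartz vector field, and integrate over $g$. This gives
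$$
E\Big[\sum_{i,j}(K_0)_{ij}\,\partial_iX_j(\zeta)-\zeta\cdot X(\zeta)\Big]=0,
\qquad X(u)=\int\Psi(g+u)\,a(g)\,dg. \tag{B.6}
$$

We have $\Psi=\frac13\nabla^2|\xi|^3-|\xi|I$ and $\Delta|\xi|^3=3(D+1)|\xi|$. Away from the origin, the Fourier transform of $|\xi|$ is a nonzero multiple of $|\omega|^{-D-1}$. The transform of $\Psi$ is therefore the same multiple of
$$
|\omega|^{-D-1}\Big((D+1)\frac{\omega\omega^T}{|\omega|^2}-I\Big).
$$
This matrix is invertible. So (B.6) holds for every vector field $X$ whose Fourier transform is smooth and compactly supported away from the origin.

It follows that $\varphi(\omega)=Ee^{i\omega\cdot\zeta}$ solves $\nabla\varphi=-K_0^T\omega\,\varphi$ for $\omega\ne0$. Integrating along rays gives $\varphi(\omega)=\exp(-\omega^TK_0\omega/2)$, and substituting back shows that $K_0$ is symmetric. Continuity of $n$ and $K$ extends the conclusion to every $w$. This proves Theorem 2. ∎

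## C. Proof of the Convergence Criterion

Let $S_th=h(\cdot+t,\cdot)$ be the time shift, which preserves $\mathcal G$. The process $Y_t=(w_t,v_t,S_th_t)$ is a time-homogeneous Markov process, and $\mu$ is invariant for it by Theorem 1. Let $P_t$ be its semigroup.

Between events, $Y$ follows the flow
$$
\Theta_t(w,v,h)=\Big(w+tv,\;v,\;S_t\Big(h+\int_0^tC(\cdot\,;r,w+rv)v\,dr\Big)\Big),\qquad t\in\mathbb R .
$$
Write $\Theta_t^v$ for its action on $(w,h)$ at fixed $v$. By (G1), $\Theta_t$ preserves the null sets of $\mu$, and $\Theta_t^v$ preserves those of $p\otimes\mathcal G$.

In C.1–C.3 we assume (I), and show that $P_tf\to\mu(f)$ weakly in $L^2(\mu)$ for every bounded measurable $f$.

### C.1 Weak Limits

This step follows a classical argument for Hilbert space contractions (Foguel, 1963). Take any sequence $t_l\to\infty$. Along a subsequence, $P_{t_l-j}f$ converges weakly for every integer $j\ge0$. Then $P_{t_l+r}f$ has a bounded weak limit $F_r$ for every real $r$, and $P_sF_r=F_{r+s}$. Since $\mu(F_0)=\mu(f)$, it suffices to prove that $F_0$ is constant.

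For the stationary process and $s\ge0$,
$$
E\big[(P_tf(Y_s)-P_{t+s}f(Y_0))^2\big]=\|P_tf\|^2-\|P_{t+s}f\|^2 .
$$
The right side tends to zero as $t\to\infty$, because $\|P_tf\|$ is nonincreasing. Passing to weak limits,
$$
F_r(Y_s)=F_{r+s}(Y_0)\quad\text{almost surely}. \tag{C.1}
$$

From every state, the probability of no event in $[0,s]$ is positive. So (C.1) gives $F_r\circ\Theta_s=F_{r+s}$ almost everywhere, and we may use the versions $F_r=F_0\circ\Theta_r$.

Next, consider paths whose only event in $[0,s]$ is a refreshment, at time $u$ and to velocity $v'$. They have a positive density in $(u,v')$. On these paths (C.1) says that
$$
F_{r+s-u}(w,v',h)=F_{r+s-u}(w,v,h),\qquad (w,v,h)=\Theta_uY_0 .
$$
Thus, for almost every $r\in\mathbb R$, the function $F_r$ agrees almost everywhere with a function $G_r(w,h)$.

Fix $r_0<0$ such that this holds for all $r\in r_0+\mathbb Q$. For almost every $v$ we then have, $p\otimes\mathcal G$-almost everywhere,
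$$
G_r\circ\Theta_s^v=G_{r+s}\qquad\text{for all }r\in r_0+\mathbb Q,\ s\in\mathbb Q. \tag{C.2}
$$
Choose affinely independent velocities $v^0,\dots,v^D$ that satisfy (C.2). The vectors $e_i=(1,v^i)$ form a basis of $\mathbb R^{1+D}$.

### C.2 Closed Loops

For a polygonal path $\gamma$ in space-time, define the line integral
$$
k(\gamma)=\int_\gamma C(\cdot\,;t,w)\,dw\in H .
$$
Call a path *rational* if each of its steps is a rational multiple, of either sign, of some $e_i$.

Composing the maps $\Theta_s^{v^i}$ along a closed rational path $\gamma$ based at $(0,w)$ sends $(w,h)$ to $(w,h+k(\gamma))$. The time increments along $\gamma$ sum to zero, so by (C.2) this composition leaves $G_r$ invariant. There are only countably many sequences of rational steps. Hence, for fixed $r\in r_0+\mathbb Q$ and almost every $w$, the set
$$
\Gamma=\{k\in H:\ G_r(w,\cdot+k)=G_r(w,\cdot)\ \ \mathcal G\text{-almost surely}\}
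$$
contains $k(\gamma)$ for all such loops. By (G1) and (G2), $\Gamma$ is a closed additive subgroup of $H$.

Let $Q$ be a parallelogram with sides along two of the $e_i$, whose vertices have rational coordinates in this basis relative to $(0,w)$. Going to a vertex, around $Q$, and back shows that $k(\partial Q)\in\Gamma$.

We need all real multiples of this vector, and obtain them by randomized rounding. Cut $Q$ into $N^2$ congruent parallelograms $Q_l$, so that $k(\partial Q)=\sum_lk(\partial Q_l)$. Each $Q_l$ has perimeter $O(1/N)$, and $\oint dw=0$. Uniform continuity of $x\mapsto C(\cdot\,;x)$ on $Q$ therefore gives
$$
\max_l\|k(\partial Q_l)\|_H=o(1/N).
$$
Let $\epsilon_l$ be independent Bernoulli variables with mean $\alpha\in[0,1]$. Then $\sum_l\epsilon_lk(\partial Q_l)$ lies in $\Gamma$, and
$$
E\Big\|\sum_l\epsilon_lk(\partial Q_l)-\alpha\,k(\partial Q)\Big\|_H^2
=\alpha(1-\alpha)\sum_l\|k(\partial Q_l)\|_H^2\longrightarrow0 .
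$$
So $\alpha\,k(\partial Q)\in\Gamma$. It follows that $\Gamma$ contains the closed linear span of all the vectors $k(\partial Q)$.

Suppose that $k\in H$ is orthogonal to this span. By the reproducing property, the continuous one-form $k(t,w)\cdot dw$ has zero integral around each $Q$. By continuity, the same holds for every coordinate parallelogram of the basis $(e_i)$.

Integrating along coordinate paths then defines a $C^1$ function $\phi(t,w)$ whose differential is this form. The form has no $dt$ component, so $\phi$ does not depend on $t$, and $k=\nabla\phi(w)$. Condition (I) forces $k=0$. Thus $\Gamma=H$.

### C.3 Proof of Part (a)

By (G3), each $G_r$ with $r\in r_0+\mathbb Q$ is a function of $w$ alone. Equation (C.2) now gives $G_r(w+sv^i)=G_r(w+sv^0)$ almost everywhere, for rational $s$. The vectors $s(v^i-v^0)$ generate a dense subgroup of $\mathbb R^D$, so $G_r$ is constant. Hence $F_0=P_{-r_0}F_{r_0}$ is constant, and $P_tf\to\mu(f)$ weakly.

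In particular, bounded invariant functions are constant, so the stationary process is ergodic. Birkhoff's theorem gives the almost sure convergence of time averages.

If $(w_0,v_0)$ has density $\rho$ with respect to $\pi$, the law of the path is absolutely continuous with respect to the stationary one. The almost sure convergence therefore persists. Finally, for bounded $f$ we have $Ef(w_t,v_t)=\mu(\rho P_tf)\to\pi(f)$, by weak convergence and truncation of $\rho$. ∎

### C.4 Proof of Part (b)

Let $k=\nabla\phi\in H$ be nonzero, and start from $\pi$. By (G1) and (2),
$$
\hat k(h_t)=\hat k(n)+\phi(w_t)-\phi(w_0).
$$
So $V=\hat k(h_t)-\phi(w_t)$ does not depend on $t$.

By Theorem 1, $\hat k(h_t)$ has the law of $\hat k(n)$ and is independent of $w_t$. The function $\beta(u)=E\tanh(\hat k(n)-u)$ is strictly decreasing, and $\phi$ is not constant. Hence, for every $t$,
$$
E\big[(f(w_t)-p(f))\tanh V\big]=\operatorname{Cov}_p\big(\tanh\phi,\ \beta(\phi)\big)<0 .
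$$
Averaging over $t$ shows that the bounded time averages of $f$ cannot converge in probability to $p(f)$.

For the last claim, the fields $\nabla U+n$ and $\nabla(U+\phi)+n$ have equivalent laws by (G1). An estimator, possibly randomized, that converges in probability to a constant under one law converges to the same constant under the other. But the two targets give $f$ different means, because $\operatorname{Cov}_p(\tanh\phi,e^{-\phi})<0$. ∎

## D. Proof of the Error Bound

Put $\tilde y_j=y_j+u_j$, with $u_j$ as in (4). Then $\xi=\nabla U+\sum_jB_j\tilde y_j+\eta$, and
$$
d\tilde y_j=(B_j\cdot v-\tilde y_j/\tau_j)\,dt+\sqrt{2/\tau_j}\;dW_j
$$
for independent Brownian motions $W_j$.

Section A applies unchanged with the paths $(y_j)$ as the Gaussian coordinate. A flight shifts $y_j$ by $\int e^{-|\cdot-r|/\tau_j}B_j(w_r)\cdot v\,dr$, which is the Cameron–Martin shift of the same linear functional as in A.2. It follows that $(w_t,v_t,\tilde y_t)\sim\pi\otimes\mathcal N(0,I)$ for all $t$.

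The $y_j$ are reversible. So A.3 also shows that $(w_{T-t},-v_{T-t},\tilde y_{T-t})$ has the law of the original process, with its event types.

Below, all norms are $L^2$ norms in stationarity, and $\lesssim$ hides universal constants.

### D.1 Two Martingale Bounds

We use the forward–backward martingale method of Lyons & Zheng (1988).

Let $\beta_j\in C_c^1(\mathbb R^D)$. The integral $\sum_j\int_0^T\tau_j\beta_j(w_t)\,d\tilde y_j$ changes sign under time reversal, because $\beta_j(w_t)$ is continuous and of finite variation. Add its forward and backward semimartingale decompositions. The terms containing $B_j\cdot v$ cancel, leaving
$$
2\int_0^T\sum_j\beta_j\tilde y_j\,dt=\mathcal M+\mathcal M',
\qquad
\|\mathcal M\|^2=\|\mathcal M'\|^2=2T\sum_j\tau_j\|\beta_j\|^2 .
$$
By density, for all $\beta_j\in L^2(p)$,
$$
\Big\|\int_0^T\sum_j\beta_j\tilde y_j\,dt\Big\|^2\le2T\sum_j\tau_j\|\beta_j\|^2. \tag{D.1}
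$$

Next let $g(w,v,\tilde y)$ be square integrable, with $\Pi g=0$. The sum of the jumps of $g$ at refreshments also changes sign under reversal. In either time direction its compensator is $-\lambda\int_0^Tg\,dt$, and its martingale part has variance $2\lambda T\|g\|^2$. Adding the two decompositions gives
$$
\Big\|\int_0^Tg\,dt\Big\|^2\le\frac{2T}{\lambda}\|g\|^2. \tag{D.2}
$$

### D.2 Poisson Equation

The operator $-\Delta+\nabla U\cdot\nabla$ is essentially self-adjoint on $C_c^\infty$ in $L^2(p)$ (Bakry et al., 2014, Section 3.2), and its kernel consists of the constants. By density, it suffices to treat
$$
f=-\Delta\psi+\nabla U\cdot\nabla\psi,\qquad\psi\in C_c^\infty,\qquad\|f\|=1 .
$$
We may also assume $T\ge t_0$, since otherwise the bound is trivial for $c\ge1$.

Let $a=\nabla\psi$. The following estimates are standard in hypocoercivity (compare Lu & Wang, 2022). The Poincaré inequality gives $\|a\|^2\le1/m$. Bochner's identity and convexity give
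$$
1=\|\nabla^2\psi\|^2+p(a^T\nabla^2U\,a)\ge\|\nabla^2\psi\|^2 .
$$
Hence $\|a\cdot\nabla U\|\le\|f\|+\|\Delta\psi\|\le2\sqrt D$, and
$$
E(a\cdot\xi)^2\le4D+\sigma^2/m. \tag{D.3}
$$

Let $\mathcal L$ be the generator of $(w,v,\tilde y)$. Put $G=D\,v\cdot a(w)$ and $e=\xi/|\xi|$, with $e=0$ when $\xi=0$. Then
$$
\mathcal LG=D\,v^T\nabla^2\psi\,v-2D\,E_\eta\big\{[v\cdot e]_+^2\,a\cdot\xi\big\}-\lambda G,
\qquad
\Pi\mathcal LG=-f-\sum_j(a\cdot B_j)\,\tilde y_j .
$$
With $g=\mathcal LG-\Pi\mathcal LG$, Dynkin's formula reads
$$
\int_0^Tf\,dt=-\int_0^T\sum_j(a\cdot B_j)\,\tilde y_j\,dt+\int_0^Tg\,dt+\mathcal M_T+G(w_0,v_0)-G(w_T,v_T), \tag{D.4}
$$
where $\mathcal M_t$ is now the jump martingale of $G$. We bound the terms on the right in turn.

**Correlation term.** By (D.1), its squared norm is at most $T\sigma_\infty^2\|a\|^2\le T\sigma_\infty^2/m$.

**Velocity term.** On the unit sphere, $\operatorname{Var}_v(D\,v^TAv)\le2|A|_F^2$ for symmetric $A$, and $E_v(v\cdot e)^4\le3/D^2$. With (D.3),
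$$
\|g\|^2\lesssim1+E(a\cdot\xi)^2+\lambda^2D/m\lesssim\lambda t_0 .
$$
By (D.2), the squared norm of $\int_0^Tg\,dt$ is $\lesssim Tt_0$.

**Martingale term.** Since $E_v|v\cdot e|^3\lesssim D^{-3/2}$,
$$
\begin{aligned}
\frac{\|\mathcal M_T\|^2}{T}
&=4D^2E\big\{|\xi|\,[v\cdot e]_+^3\,(a\cdot e)^2\big\}+2\lambda D\|a\|^2\\
&\lesssim\sqrt D\;E\big\{|a\cdot\xi|\,|a|\big\}+\lambda D\|a\|^2\\
&\lesssim\frac{E(a\cdot\xi)^2}{\lambda}+\lambda D\|a\|^2\lesssim t_0 .
\end{aligned}
$$

**Boundary terms.** Each has squared norm $\|G\|^2\le D/m\le t_0^2\le Tt_0$.

Applying the triangle inequality in (D.4) and dividing by $T$ proves Theorem 4. ∎
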